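# Off-Policy Evaluation Under Arbitrary Intermittent Missingness: A Sharp Identification Threshold and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy evaluation (OPE) with nonignorable missing states currently requires a shadow variable and a model for the missingness. We show that neither is needed when subjects return after their absences and the dynamics are sufficiently persistent. Missingness may depend in an unknown way on the missing state and on the entire past. Suppose that $k$ consecutive records are missed with probability at most $\kappa^k$. On any state space, the value of every policy is identified if the spectrum of the behavior chain lies outside the closed disk of radius $2\kappa$. The constant $2$ is sharp. More generally, we determine within a factor of three the missing rate at which any two given transition kernels become indistinguishable. For finite state spaces we find the minimax rate for every number and length of trajectories, and construct confidence intervals. Root-$N$ estimation has a second threshold, at $\sqrt\kappa$. We also find the exact order of the ambiguity caused by permanent dropout.

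## 1 Introduction

OPE estimates the value of a policy from trajectories collected under another policy. These trajectories often have gaps, and the reason for a gap is often the state that it hides. A patient skips a report on a bad day, or a sensor fails under extreme conditions. Such missingness is called nonignorable, or missing not at random (MNAR).

Wang, Xu, Lu and Song (2025) showed that MNAR dropout can bias complete-case OPE, and corrected the bias by inverse probability weighting. Their correction requires a shadow variable and a correctly specified dropout model. They note that shadow variables are hard to find and that the mechanism is hard to justify. They leave intermittent missingness open, expecting it to need case-specific propensity models.

We ask whether the value can be recovered with no model for why the data are missing. There is a reason to think so. If missingness does not depend on the future, then the time at which a subject returns is a stopping time of the underlying Markov chain. The state seen on return therefore constrains the hidden transitions, whatever the mechanism. The constraint is useful if subjects return faster than the chain forgets.

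Let $\kappa$ be the geometric rate of the gaps, and let $\theta$ bound the eigenvalue moduli of the behavior chain from below. For $N$ total time steps on a finite state space, in trajectories of at least logarithmic length, we obtain the following picture.

| Regime | Minimax error of the value |
|---|---|
| $\theta\le 2\kappa$ | identification can fail |
| $2\kappa<\theta<\sqrt\kappa$ | $N^{-\alpha}$, with $\alpha=1-\log\theta/\log\kappa$ |
| $2\kappa<\theta=\sqrt\kappa$ | $\sqrt{\log N/N}$ |
| $\theta>\max(2\kappa,\sqrt\kappa)$ | $N^{-1/2}$ |

Our contributions are as follows.

- On general state spaces, we give necessary and sufficient conditions, matching within a factor of three, for missingness to make two kernels indistinguishable. They yield the sharp threshold $2\kappa$, and bounds on the value when the threshold fails.
- We construct an estimator that uses no propensity score and prove that it is minimax rate optimal. In the root-$N$ regime we prove asymptotic normality.
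- We show that permanent dropout with probability $\lambda$ leaves a worst-case ambiguity of order exactly $\lambda^\alpha$. For monotone dropout, one delayed follow-up of a random subsample can restore identification.

## 2 Related Work

**Off-Policy Evaluation.** Inference from complete trajectories is developed by Luckett et al. (2020), Shi et al. (2022), and Kallus and Uehara (2022). Under MNAR, the closest work is Wang et al. (2025). Wei, Qu and Miao (2026) use the next state as a shadow variable for a missing reward. We share their idea of drawing on later observations, but their states are always recorded. In our setting the later observations are themselves selected by an unknown mechanism. Wendland et al. (2026) learn the mechanism when the transition kernel is known, and their guarantees exclude self-censoring.

**Missing Data.** Nonmonotone MNAR models usually obtain identification from a parametric mechanism (Troxel et al., 1998) or from restrictions on which variables affect missingness (Malinsky et al., 2022; Li et al., 2023). Informative visits in multistate models are commonly handled by modeling the visits jointly with the disease (Cook and Lawless, 2021). We retain only a form of non-future dependence (Kenward et al., 2003).

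**Randomly Observed Markov Chains.** Barsotti et al. (2014) and Aurouet and Patilea (2025) treat noninformative observation times. Duffie and Glynn (2004) allow a state-dependent sampling intensity within a parametric model. To our knowledge, neither threshold above has been obtained for an unrestricted mechanism.

Three classical ideas enter our proofs. The flow equations for stopping times go back to Rost (1971). Our converse adapts the maximal coupling of Griffeath (1975) to two different kernels. Our estimating function is a stopped matrix version of the eigenfunction martingales of Kessler and Sørensen (1999).

## 3 Preliminaries

Consider a Markov decision process with a standard Borel state space $\mathcal S$, a set $\mathcal A$ of $m$ actions, a transition kernel $p$, and a discount factor $\gamma\in(0,1)$. Write $X_t=(S_t,A_t)$ and $x=(s,a)$. The reward is $R_{t+1}=r(X_t,S_{t+1})$ for a known function $r$, as in the sepsis study of Wang et al. (2025). We assume $|r|\le1$. For a stationary policy $\pi$ and a reference distribution $\mathbb G$, define
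$$V^\pi(s)=\mathbb E_\pi\Big\{\sum_{t\ge0}\gamma^tR_{t+1}\,\Big|\,S_0=s\Big\},\qquad V^\pi(\mathbb G)=\int V^\pi\,d\mathbb G .$$

We regard kernels as operators on bounded measurable functions. The symbol $\|\cdot\|$ denotes the supremum norm and its operator norm. For a matrix, this is the largest absolute row sum.

Let $b$ be the behavior policy and put $(Bf)(s)=\sum_ab(a|s)f(s,a)$. The behavior chain has kernel $P=Bp$. Let $\theta_*$ be the smallest modulus of a point in the spectrum of $P$.

Let $u_x=r(x,\cdot)+\gamma V^\pi$ be the Bellman target. For another kernel $p'$, subtracting the two Bellman equations gives the usual simulation identity
$$V'^\pi(\mathbb G)-V^\pi(\mathbb G)=\frac1{1-\gamma}\int\{(p'-p)u_x\}(x)\,d'_\pi(dx).\tag{1}$$
Here $d'_\pi$ is the normalized discounted occupancy measure under $p'$. In particular, the values differ by at most $\|p'-p\|/(1-\gamma)^2$.

## 4 Off-Policy Evaluation with Intermittent Missing Data

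### 4.1 Missing Data Mechanisms

Let $\eta_t=1$ if $X_t$ is recorded and $\eta_t=0$ otherwise, with $\eta_0=1$. The *record* consists of the indicators and the recorded pairs. Let $\mathcal O_t$ be the record up to time $t$. Let $\mathcal F_t$ be generated by $(S_j,\eta_j)_{j\le t}$ and $(A_j)_{j<t}$, whether recorded or not.

**Assumption 4.1 (Non-anticipation).** Given $\mathcal F_t$, the action $A_t$ has law $b(\cdot|S_t)$. Given $\mathcal F_t$ and $A_t$, the state $S_{t+1}$ has law $p(\cdot|X_t)$.

Thus missingness neither anticipates nor changes the process. It is otherwise unrestricted. The indicator $\eta_{t+1}$ may depend on $S_{t+1}$, on all earlier states, actions and indicators, and on calendar time. This includes the dependence permitted by Assumption 4.4 of Wang et al. (2025).

Let $\tau_t=\min\{k\ge1:\eta_{t+k}=1\}$, and fix $\kappa\in(0,1)$.

**Assumption 4.2 (Short gaps).** On $\{\eta_t=1\}$, we have $\mathbb P(\tau_t>k\mid\mathcal O_t)\le\kappa^k$ for all $t$ and $k$.

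This assumption involves only the observed law. It allows some transitions to be hidden with probability one.

A *model* specifies a process satisfying Assumption 4.1 from each initial pair $x$. Two models are *equivalent* if they have the same $b$ and the same law of the record from every $x$. Requiring a common $b$ loses nothing, since $b$ is the law of a recorded action given its state. A quantity is *identified* at a model if all equivalent models agree on it.

### 4.2 Identification

Our first theorem describes which kernels can be confused.

**Theorem 4.3 (Indistinguishable kernels).** For kernels $p,p'$, put $\delta_k=\|(p'-p)P^{k-1}\|$.

(a) If $p$ and $p'$ belong to equivalent models satisfying Assumption 4.2, then
$$\delta_k\le(2\kappa)^k\qquad\text{for all }k\ge1.\tag{2}$$

(b) Conversely, suppose $\sum_{k\ge1}\kappa^{-k}\delta_k\le2$. Then $p$ and $p'$ belong to equivalent models satisfying Assumption 4.2. In particular, this holds if $\delta_k\le(2\kappa/3)^k$ for all $k$.

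Hence the missing rate needed to confuse two kernels is between $1/2$ and $3/2$ times $\sup_k\delta_k^{1/k}$. The case $k=1$ of (2) is the familiar worst-case bound for missing data (Manski, 2003). The cases $k\ge2$ express what is learned from the subjects who return.

**Example 4.4.** Let $\mathcal S=\{-1,1\}$ and $\kappa\le1/2$, and let actions have no effect.

- In the first model, the state is unchanged with probability $1/2+\kappa$. An unchanged state is hidden with probability $\kappa/(1/2+\kappa)$. A changed state is always recorded.
- In the second model, the states are independent and uniform. A state is hidden with probability $2\kappa$ if it differs from the last recorded state. Otherwise it is recorded.

In both models, given the record so far, the next entry is missing with probability $\kappa$. It repeats the last recorded state with probability $1/2$ and reverses it with probability $1/2-\kappa$. The models are therefore equivalent. The first has $\theta_*=2\kappa$, and (2) is an equality for every $k$. With reward $\mathbb 1(s'=1)$ and initial state $1$, their values differ by $\kappa/(1-2\gamma\kappa)$.

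To state the consequences for the value, define
$$\mathcal K(u)=\inf\Big\{\sum_{k\ge0}(2\kappa)^{k+1}\|g_k\|\ :\ u=\sum_{k\ge0}P^kg_k\Big\},$$
where the infimum is over finite sums.

**Theorem 4.5 (Sharp threshold).** Suppose Assumptions 4.1 and 4.2 hold.

(a) If $\theta_*>2\kappa$, then $p$ and the value of every policy are identified. For each $\kappa\le1/2$, this can fail when $\theta_*=2\kappa$.

(b) Whatever the spectrum, every equivalent model satisfies
$$|V'^\pi(\mathbb G)-V^\pi(\mathbb G)|\le(1-\gamma)^{-1}\sup_x\mathcal K(u_x).$$

(c) Let $\mathcal S$ be finite. Write $E_{>c}$ and $E_{\ge c}$ for the real invariant subspaces of $P$ associated with all eigenvalues of modulus $>c$ and $\ge c$. If every $u_x$ lies in $E_{>2\kappa}$, then $V^\pi(\mathbb G)$ is identified. Conversely, suppose $p$ has positive entries and $u_x\notin E_{\ge\kappa}$ for some $x$ with $\pi(a|s)>0$. Then $V^\pi(\mathbb G)$ is not identified under some mechanism satisfying Assumption 4.2.

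Part (a) imposes no spectral condition on competing models. So if one model compatible with the observed law has $\theta_*>2\kappa$, then all of them do, and the condition is itself a property of that law.

For example, suppose the state changes with probability at most $q$ per step. Then $\|I-P\|\le2q$, so identification holds on any state space when $\kappa+q<1/2$. Example 4.4 lies on this boundary.

Smoothing kernels on continuous spaces have $\theta_*=0$, and part (b) applies instead. Suppose $P$ is a convolution on the circle whose Fourier multipliers have modulus at least $c(1+|j|)^{-\beta}$. Suppose also that $\sup_x\sum_j(1+|j|)^h|\widehat u_x(j)|<\infty$. Frequencies with multiplier larger than $2\kappa$ contribute nothing to $\mathcal K$. The ambiguity is therefore $O(\kappa^{1+h/\beta})$, compared with $O(\kappa)$ from consecutive records alone.

The bounds can be made constructive. Define the observable kernels
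$$G_k(x,\cdot)=\mathbb P_x(\tau_0=k,\ S_k\in\cdot),\qquad U_0=I,\qquad W_k=\sum_{j=1}^kG_jU_{k-j},\qquad U_k=BW_k .$$

**Proposition 4.6 (Observable Bellman backups).** Under Assumptions 4.1 and 4.2, if $u=\sum_kU_kg_k$ is a finite sum, then
$$\Big\|pu-\sum_kW_{k+1}g_k\Big\|\le\frac12\sum_k(2\kappa)^{k+1}\|g_k\|.$$
The infimum of the right side over such representations is at most $\mathcal K(u)$.

When $p$ is identified, so is the propensity $\mathbb P(\eta_1=0\mid X_0,S_1)=1-dG_1/dp$. The observed law then reveals whether this propensity depends on the missing state. With monotone dropout, that distinction must come from outside knowledge (Wang et al., 2025, Remark 4.3).

### 4.3 Value Estimation and Inference

Now let $\mathcal S$ have $d\ge2$ elements. We observe $n$ independent, identically distributed records at times $0,\dots,T$. Choose a window length $K\le T$ and put $N_K=n(T-K+1)$. Sums over $(i,t)$ run over $1\le i\le n$ and $0\le t\le T-K$. Let $N(x)$ be the number of recorded visits to $x$ in this range.

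Let $\mathbf e_s$ be the coordinate vector of $s$. The row vectors $\mathbf e_{S_{t+k}}^\top P^{1-k}$, $k\ge1$, form a martingale that starts at $\mathbf e_{S_{t+1}}^\top$. Stopping it at the return time imputes the missing state. For a candidate matrix $\Theta$, we therefore define
$$Y_{it}(\Theta)=\mathbb 1(\tau_{it}\le K)\,\mathbf e_{S_{i,t+\tau_{it}}}^\top\Theta^{1-\tau_{it}}.$$

Let row $x$ of $\widehat\Gamma(\Theta)$ be the average of $Y_{it}(\Theta)$ over recorded visits to $x$. Let $\widehat B$ be the empirical behavior policy. For constants $\theta$ and $M$, consider the compact set
$$\mathcal P=\{\Theta:\ \|\Theta\|\le2,\ \ \|\Theta^{-k}\|\le M\theta^{-k}\text{ for all }k\ge0\},$$
and take
$$\widehat P\in\arg\min_{\Theta\in\mathcal P}\|\Theta-\widehat B\widehat\Gamma(\Theta)\|.$$
Obtain $\widehat p$ by Euclidean projection of each row of $\widehat\Gamma(\widehat P)$ onto the simplex. The estimate $\widehat V^\pi(\mathbb G)$ is the value of $\pi$ under $\widehat p$. If some $N(x)$ is zero, take any kernel $\widehat p$.

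Write
$$\omega=\kappa/\theta,\qquad v_K=\sum_{k=1}^K(\kappa/\theta^2)^k,\qquad\varepsilon_K=\sqrt{v_K/N_K}.$$
Let $\mathcal M$ be the class of data distributions satisfying Assumptions 4.1, 4.2 and A.1. The last requires $P\in\mathcal P$ and coverage of each state-action pair at a level $c_0$.

**Theorem 4.7 (Minimax rate).** Let $2\kappa<\theta<1$. For all $n$, $T$ and $K\le T$,
$$\sup_{\mathcal M}\ \mathbb E\sup_\pi|\widehat V^\pi(\mathbb G)-V^\pi(\mathbb G)|\le C(\omega^K+\varepsilon_K).$$
Suppose also that $M\ge2$ and $c_0\le(1-\theta)/(4dm)$. Take the reward $\mathbb 1(s'=s_\circ)$, and let $\mathbb G$ be the point mass at $s_\circ$. Then for all $\pi$, $n$ and $T$,
$$\inf_{\widetilde V}\sup_{\mathcal M}\ \mathbb E|\widetilde V-V^\pi(\mathbb G)|\ge c\min_{1\le K\le T}(\omega^K+\varepsilon_K).$$
The positive constants $c,C$ depend only on $d,m,\gamma,\theta,\kappa,M,c_0$.

To recover the table in Section 1, put $N=nT$ and $K^*=\lceil\log N/\log(1/\kappa)\rceil$. If $T\ge2K^*$, the minimum is attained up to constants at $K^*$. The three rates arise because $v_K$ grows geometrically, grows linearly, or stays bounded.

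For fixed $T$, the minimax risk does not vanish as $n\to\infty$. It remains of order $\omega^T$, so trajectories of logarithmic length are necessary for any polynomial rate. Since the upper bound is uniform in $\pi$, an optimal policy for $\widehat p$ has expected regret at most $2C(\omega^K+\varepsilon_K)$.

For inference, let $\boldsymbol\beta=(q,\Theta)$, where $q$ is a $dm\times d$ matrix. Stack the following two matrices into a vector:
$$\psi_{it}(\boldsymbol\beta)=\eta_{it}\Big(\mathbf e_{X_{it}}\{Y_{it}(\Theta)-q(X_{it},\cdot)\},\ \ \mathbf e_{S_{it}}\{Y_{it}(\Theta)-\Theta(S_{it},\cdot)\}\Big).$$
Let $F(\boldsymbol\beta)$ be the value of $\pi$ under the rowwise projection of $q$. At $\widehat{\boldsymbol\beta}=(\widehat\Gamma(\widehat P),\widehat P)$, compute
$$\widehat J=\frac1{N_K}\sum_{i,t}\nabla\psi_{it},\qquad\widehat\Omega=\frac1{N_K}\sum_{i,t}\psi_{it}\psi_{it}^\top,\qquad\widehat\sigma^2=\nabla F^\top\widehat J^{-1}\widehat\Omega\,\widehat J^{-\top}\nabla F.$$

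**Theorem 4.8 (Asymptotic normality).** Let $\theta>\max(2\kappa,\sqrt\kappa)$, and suppose Assumptions 4.1, 4.2, A.1 and A.2 hold. If $n\to\infty$ and $N_K\omega^{2K}\to0$, then
$$\sqrt{N_K}\,\widehat\sigma^{-1}\{\widehat V^\pi(\mathbb G)-V^\pi(\mathbb G)\}\xrightarrow{d}\mathcal N(0,1).$$

Wald intervals are thus asymptotically valid without any estimate of the mechanism.

### 4.4 Extension to Permanent Dropout

We return to general state spaces and drop Assumption 4.2. Put $\kappa_j=\sup_x\mathbb P_x(\tau_0>j)$.

**Theorem 4.9 (Dropout).** Suppose $\|P^{-k}\|\le M\theta^{-k}$ for all $k\ge0$.

(a) If $\rho_K=\sum_{j=1}^{K-1}\kappa_j\theta^{-j}<1$, then every model with the same $b,G_1,\dots,G_K$ satisfies
$$\|p'-p\|\le\frac{2M^2\kappa_K\theta^{1-K}}{1-\rho_K}.$$

(b) Let $2\kappa<\theta<1$, $\lambda\in(0,1)$ and $\alpha=1-\log\theta/\log\kappa$. If $\kappa_j\le\kappa^j+\lambda$ for all $j$, then the value in any equivalent model differs from $V^\pi(\mathbb G)$ by at most $C\lambda^\alpha$. For $M\ge2$, there are two equivalent models satisfying these conditions whose values differ by at least $c\lambda^\alpha$. The constants do not depend on $\lambda$.

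Part (a) suggests a design for the monotone setting of Wang et al. (2025). Suppose the dropout probability given $X_t$ is at most $\lambda$. Select a random subsample of dropouts with known probability, and measure each selected subject once, $K$ steps after the last record. Reweighting recovers the kernels $G_k$ that would arise if all dropouts were traced, and these have $\kappa_K=0$. Every policy value is then identified if $\lambda\sum_{j=1}^{K-1}\theta^{-j}<1$. Unlike classical double sampling (Frangakis and Rubin, 2001), this design need not retrieve the value that went missing.

## 5 Summary

When subjects return, the Markov property can replace both the shadow variable and the missingness model. Identification is governed by $2\kappa$ and root-$N$ estimation by $\sqrt\kappa$.

The main substantive requirement is that absence does not change the dynamics. This is plausible for skipped reports and logging failures, and doubtful for hospital discharge. Our identification results cover general state spaces, but the rates and intervals are proved only for finite ones. The estimator takes $\theta$ and $M$ as inputs. Adaptation to these constants, sieve estimation and empirical evaluation remain open.

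## Appendix A. Assumptions

**Assumption A.1.**

(a) $\|P^{-k}\|\le M\theta^{-k}$ for all $k\ge0$.

(b) $\mathbb P\{N(x)<c_0N_K\}\le2/(c_0N_K)$ for all $x$ and $K\le T$.

Condition (a) holds for some $M$ whenever $\theta_*>\theta$. Condition (b) holds if, at each time and given the earlier record, each pair is recorded with probability at least $2c_0$. This follows from binomial domination and Chebyshev's inequality.

**Assumption A.2.**

(a) The kernel $p$ has positive entries. Both $p$ and $b$ are fixed, while the mechanism may vary with $n$.

(b) $\theta<\theta_*$ and $M>\sup_k\theta^k\|P^{-k}\|$.

(c) The function $u_x$ is nonconstant for some $x$ with $\pi(a|s)>0$.

Condition (b) places $P$ in the interior of $\mathcal P$. Condition (c) excludes a degenerate limit.

## Appendix B. Identification, Minimax and Asymptotic Results

Define the unobserved kernels $H_k(x,\cdot)=\mathbb P_x(\tau_0>k,\ S_k\in\cdot)$ for $k\ge1$. Put $\bar H_k=H_kB$ and $\bar H_0=I$. Then $\|H_k\|=\|\bar H_k\|=\kappa_k$, which is determined by $G_1,\dots,G_k$. We write $\lesssim$ for an inequality up to a constant that does not depend on $n,T,K$.

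**Lemma B.1 (Flows).** Every model satisfies
$$G_k+H_k=\bar H_{k-1}p,\qquad k\ge1.\tag{3}$$
Conversely, given nonnegative kernels satisfying (3), there is a model in which the gap after each recorded time follows these kernels, independently of the earlier record. The solution may vary with the time at which the gap starts. The law of the record is determined by $b$ and the kernels $G_k$.

*Proof.* The event $\{\tau_0\ge k\}$ belongs to $\mathcal F_{k-1}$, so Assumption 4.1 gives (3).

For the converse, suppose the last recorded pair was $x$, exactly $k$ steps ago. Record the current state $s'$ with probability
$$\frac{dG_k(x,\cdot)}{d(G_k+H_k)(x,\cdot)}(s').$$
This density has a jointly measurable version because $\mathcal S$ is standard Borel. The rule satisfies Assumption 4.1, and induction on $k$ shows that it produces $G_k$ and $H_k$. The construction restarts at every recorded time. ∎

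Consider two solutions of (3), for $p$ and $p'$, with the same $G_1,\dots,G_k$. Put $\Delta=p'-p$. Subtraction gives $H_1'-H_1=\Delta$ and
$$H_k'-H_k=\bar H_{k-1}'\Delta+(H_{k-1}'-H_{k-1})P .$$
Iterating yields
$$H_k'-H_k=\sum_{j=0}^{k-1}\bar H_j'\,\Delta P^{k-1-j}.\tag{4}$$

**Lemma B.2 (Stability).** Suppose $\|\Theta^{-k}\|\le M\theta^{-k}$ for all $k\ge0$. Let $L_1,L_2,\dots$ be bounded operators with $\rho=\sum_j\|L_j\|\theta^{-j}<1$. Then every bounded $D$ satisfies
$$(1-\rho)\|D\|\le M\Big\|D+\sum_{j\ge1}L_jD\Theta^{-j}\Big\|.$$

*Proof.* Define $\|D\|_*=\sup_{l\ge0}\theta^l\|D\Theta^{-l}\|$. Then $\|D\|\le\|D\|_*\le M\|D\|$ and $\|L_jD\Theta^{-j}\|_*\le\|L_j\|\theta^{-j}\|D\|_*$. Apply the triangle inequality in $\|\cdot\|_*$. ∎

### B.1 Proof of Theorem 4.3

(a) Isolate the term $j=0$ in (4). Since $\|H_j\|,\|H_j'\|\le\kappa^j$,
$$\delta_k\le2\kappa^k+\sum_{j=1}^{k-1}\kappa^j\delta_{k-j}.$$
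By induction, the right side is at most $\kappa^k\big(2+\sum_{j=1}^{k-1}2^{k-j}\big)=(2\kappa)^k$.

(b) Define recursively
$$G_k=(\bar H_{k-1}p)\wedge(\bar H_{k-1}'p'),\qquad H_k=\bar H_{k-1}p-G_k,\qquad H_k'=\bar H_{k-1}'p'-G_k,$$
where $\wedge$ is the minimum of the two measures for each $x$. These are nonnegative solutions of (3) with common $G_k$.

For each $x$, the measures $H_k(x,\cdot)$ and $H_k'(x,\cdot)$ are mutually singular and have equal mass. Hence (4) and induction give
$$\|H_k\|=\|H_k'\|=\tfrac12\|H_k'-H_k\|\le\tfrac12\sum_{j=0}^{k-1}\kappa^j\delta_{k-j}\le\kappa^k .$$
Lemma B.1 now gives equivalent models satisfying Assumption 4.2. The last claim follows from $\sum_{k\ge1}(2/3)^k=2$. ∎

### B.2 Proof of Theorem 4.5

(a) By (2), $\|\Delta\|\le(2\kappa)^{k+1}\|P^{-k}\|$. The spectral radius formula gives $\|P^{-k}\|^{1/k}\to1/\theta_*$, so the bound tends to zero. Example 4.4 proves sharpness.

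(b) By (2), $\|\Delta u\|\le\mathcal K(u)$ for every bounded $u$. Substitute this into (1).

(c) Let $u\in E_{>2\kappa}$. For some $\theta>2\kappa$ and all $k$, we can write $u=P^kg_k$ with $\|g_k\|=O(\theta^{-k})$. Thus $\mathcal K(u)=0$, and (b) applies.

For the converse, choose a real row vector $\mu$ that annihilates $E_{\ge\kappa}$ and has $\mu u_x\ne0$. Constant functions lie in $E_{\ge\kappa}$, so the entries of $\mu$ sum to zero. Also $\|\mu P^k\|=O(\kappa_\circ^k)$ for some $\kappa_\circ<\kappa$.

For small $\epsilon>0$, the matrix $p'=p+\epsilon\,\mathbf e_x\mu$ is therefore a positive kernel satisfying the condition of Theorem 4.3(b). By (1), the values differ by $\epsilon\,d_\pi'(x)\,\mu u_x/(1-\gamma)$, which is nonzero. ∎

### B.3 Proof of Proposition 4.6

Put $C_k=pU_{k-1}-W_k$. Substitute (3) into the definition of $W_k$, and use $H_jU_{k-j}=\bar H_jW_{k-j}$ for $j<k$. This gives
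$$\sum_{j=0}^{k-1}\bar H_jC_{k-j}=H_k .$$
The induction in B.1 yields $\|C_k\|\le(2\kappa)^k/2$, which proves the inequality.

Next put $\widetilde H_0=I$, $\widetilde H_j=BH_j$ and $\widetilde G_j=BG_j$. As formal power series, (3) gives $I-\widetilde G(z)=\widetilde H(z)(I-zP)$. Also $U(z)=\{I-\widetilde G(z)\}^{-1}$. Hence $U(z)\widetilde H(z)=(I-zP)^{-1}$, that is,
$$P^kg=\sum_{j=0}^kU_{k-j}\widetilde H_jg .$$
For this representation, the right side in the proposition is at most
$$\tfrac12\sum_{j=0}^k(2\kappa)^{k-j+1}\kappa^j\|g\|\le(2\kappa)^{k+1}\|g\|.$$
Apply this to each term in the definition of $\mathcal K(u)$. ∎

### B.4 Proof of Theorem 4.7: Upper Bound

The loss is bounded, so we may assume $\varepsilon_K\le1/2$. Note that $\omega<1/2$, and put $\rho=\omega/(1-\omega)<1$.

**Step 1. Empirical flows.** Let $I_{it}(x)=\mathbb 1(\eta_{it}=1,X_{it}=x)$, and define
$$\widehat G_k(x,s')=\frac1{N(x)}\sum_{i,t}I_{it}(x)\,\mathbb 1(\tau_{it}=k,\ S_{i,t+k}=s').$$
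Define $\widehat H_k$ in the same way with $\tau_{it}>k$. It is unobserved and is used only in the proof. Set
$$\xi_1=\widehat G_1+\widehat H_1-p,\qquad\xi_k=\widehat G_k+\widehat H_k-\widehat H_{k-1}P\quad(k\ge2),\qquad Z(\Theta)=\sum_{k=1}^K\xi_k\Theta^{1-k}.$$
Since $\widehat\Gamma(\Theta)=\sum_{k\le K}\widehat G_k\Theta^{1-k}$, summation by parts gives
$$\widehat\Gamma(\Theta)-p=-\sum_{j=1}^{K-1}\widehat H_j(\Theta-P)\Theta^{-j}+Z(\Theta)-\widehat H_K\Theta^{1-K}.\tag{5}$$

**Step 2. Moment bounds.** Let $\mathcal E=\{\min_xN(x)\ge c_0N_K\}$. By Assumption A.1(b), $\mathbb P(\mathcal E^c)\lesssim1/N_K\lesssim\varepsilon_K$. For $k\ge2$,
$$N(x)\xi_k(x,s')=\sum_{i,t}I_{it}(x)\mathbb 1(\tau_{it}\ge k)\{\mathbb 1(S_{i,t+k}=s')-P(S_{i,t+k-1},s')\}.$$
For $k=1$, the centering is $p(s'|x)$.

Each summand is $\mathcal F_{i,t+k}$-measurable and has conditional mean zero given $\mathcal F_{i,t+k-1}$. For a given subject and a given value of $t+k$, at most one summand is nonzero, because $t$ must be the preceding recorded time. The summands are therefore orthogonal across all $(i,t,k)$. Their first and second absolute moments are at most $\kappa^{k-1}$. With Assumption A.1(a), this gives
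$$\mathbb E\,\mathbb 1_{\mathcal E}\|Z(P)\|^2\lesssim\frac1{N_K}\sum_{k\le K}\kappa^k\theta^{-2k}=\varepsilon_K^2 .$$
The same martingale argument for the actions gives $\mathbb E\,\mathbb 1_{\mathcal E}\|\widehat B-B\|^2\lesssim1/N_K$. Assumption 4.2 gives $\mathbb E\,\mathbb 1_{\mathcal E}\|\widehat H_K\|\lesssim\kappa^K$. Thus the variable
$$\Xi=\|Z(P)\|+M\theta^{1-K}\|\widehat H_K\|+\|\widehat B-B\|$$
satisfies
$$\mathbb E\,\mathbb 1_{\mathcal E}\,\Xi\lesssim\omega^K+\varepsilon_K.\tag{6}$$

**Step 3. Uniform control over $\mathcal P$.** We have $\|\widehat H_k\|\le\kappa^k+\zeta_k$, where
$$\zeta_k=\max_x\frac1{N(x)}\Big|\sum_{i,t}I_{it}(x)\{\mathbb 1(\tau_{it}>k)-\mathbb P(\tau_{it}>k\mid\mathcal O_{it})\}\Big|.$$
These summands are also orthogonal, because every earlier gap is known at a recorded time. So $\chi_k=\|\xi_k\|+\zeta_k$ satisfies
$$\mathbb E\,\mathbb 1_{\mathcal E}\chi_k^2\lesssim\kappa^k/N_K,\qquad\mathbb E\,\mathbb 1_{\mathcal E}\chi_k\lesssim\kappa^k .$$

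Put $\Lambda=\sum_{k\le K}k\theta^{-k}\chi_k$, and split this sum at $k_1=\lceil2\log_2(1/\varepsilon_K)\rceil$. On $\mathcal E$, the first part has second moment $O(k_1^3\varepsilon_K^2)$ by Cauchy–Schwarz. The second part has mean $O(k_1\omega^{k_1})=O(k_1\varepsilon_K^2)$. Hence, for each fixed $c>0$,
$$\mathbb P(\mathcal E,\ \Lambda>c)\lesssim k_1^3\varepsilon_K^2\lesssim\varepsilon_K.\tag{7}$$

For $\Theta\in\mathcal P$, we have
$$\Theta^{1-k}-P^{1-k}=-\sum_{j=1}^{k-1}P^{-j}(\Theta-P)\Theta^{-(k-j)},$$
whose norm is at most $kM^2\theta^{-k}\|\Theta-P\|$. It follows that
$$\|Z(\Theta)-Z(P)\|\le M^2\Lambda\|\Theta-P\|,\qquad\sum_{j=1}^{K-1}\theta^{-j}\|\widehat H_j\|\le\rho+\Lambda.\tag{8}$$

**Step 4. Inversion.** Let $\mathcal R(\Theta)=\Theta-\widehat B\widehat\Gamma(\Theta)$ and $D=\widehat P-P$. By minimality and (5), $\|\mathcal R(\widehat P)\|\le\|\mathcal R(P)\|\le\Xi$. Using (5) at $\widehat P$, together with (8), gives
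$$\Big\|D+\sum_{j=1}^{K-1}\widehat B\widehat H_jD\widehat P^{-j}\Big\|\le2\Xi+M^2\Lambda\|D\|.$$

Work on $\mathcal E\cap\{\Lambda\le(1-\rho)/(4M^3)\}$. Lemma B.2 gives
$$(1-\rho-\Lambda)\|D\|\le2M\Xi+M^3\Lambda\|D\|,$$
so $\|D\|\le4M\Xi/(1-\rho)$. By (5) and (8), $\|\widehat\Gamma(\widehat P)-p\|\lesssim\Xi$. Projection is nonexpansive in Euclidean norm, so $\|\widehat p-p\|\lesssim\Xi$. The result follows from (1), (6) and (7). ∎

### B.5 Proof of Theorem 4.7: Lower Bound

**Step 1. A family of models.** Let $b$ and the initial state be uniform. For $y\in[0,1]$, let $\mu_y^s$ be the mixture of the point mass at $s$, with weight $y$, and the uniform law. Put $p_\vartheta(\cdot|s,a)=\mu_\vartheta^s$. Then
$$\mu_y^sP_\vartheta=\mu_{\vartheta y}^s,\qquad\|P_\vartheta^{-k}\|\le2\vartheta^{-k},\qquad V^\pi(\mathbb G)=\frac1{d(1-\gamma)}+\Big(1-\frac1d\Big)\frac{\vartheta}{1-\gamma\vartheta}.$$

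Take sequences $y_k,z_k\in[0,1]$ with $y_0=1$ and
$$\vartheta y_{k-1}=\kappa y_k+(1-\kappa)z_k .$$
The kernels $H_k=\kappa^k\mu_{y_k}^s$ and $G_k=(1-\kappa)\kappa^{k-1}\mu_{z_k}^s$ solve (3). By Lemma B.1, they define a model satisfying Assumption 4.2.

Fix $K\ge1$, and put $\delta=c_1\omega^K$ for a small constant $c_1$. We compare two models:

- Model 1 has $\vartheta=\theta+\delta$ and $y_k=1$, so its $z_k$ equal a constant $z'$.
- Model 0 has $\vartheta=\theta$ and $y_k=1-w_k$, where $w_0=0$.

Their values differ by at least $\delta/2$. With $z_k$ now referring to Model 0, define
$$e_k=(1-\kappa)(z'-z_k)=\delta+\theta w_{k-1}-\kappa w_k .$$
Equivalently,
$$\omega^kw_k=\kappa^{-1}\sum_{j=1}^k\omega^j(\delta-e_j).\tag{9}$$

**Step 2. Two mechanisms for Model 0.**

*Choice I.* Set $e_k=0$ for $k\le K$, and $w_k=0$ for $k>K$. By (9), $0\le w_k\le c_1/\kappa$. The two models then have the same $G_1,\dots,G_K$.

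*Choice II.* Put $a_K=\sum_{j=1}^K\omega^j\le1$. Set $e_k=\delta a_K\theta^{-k}/v_K$ for $k\le K$, and $e_k=\delta$ afterwards. The sum in (9) vanishes for $k\ge K$. The sequence $e_k$ is increasing up to $K$, so the earlier partial sums are nonnegative. Again $0\le w_k\le c_1/\kappa$. Since $\kappa^Kv_K\le\sum_{j\ge1}\omega^{2j}\le1$ and $\kappa<1/2$,
$$\sum_{k\ge1}\kappa^ke_k^2\le\frac{\delta^2}{v_K}+\kappa^K\delta^2\le\frac{2\delta^2}{v_K}.\tag{10}$$

Let $z_*=(\theta-\kappa)/(1-\kappa)\in(0,1)$. For $c_1$ small, independently of $K$, both choices have $w_k\le1$ and $z_k,z'\in[0,(1+z_*)/2]$. The models are therefore valid. At each time, each pair is recorded with conditional probability at least $(1-\theta)/(2dm)\ge2c_0$. Both models belong to $\mathcal M$.

**Step 3. Testing.** Let $r_*=\min_{k\le T}(\omega^k+\varepsilon_k)$, which is bounded by a constant. Let $K$ be the smallest positive integer with $\omega^K\le r_*/2$. Then $\omega^K\gtrsim r_*$. If $K\le T$, we also have $\varepsilon_K\ge\omega^K$, that is, $N_K\omega^{2K}\le v_K$.

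In Model 0, use Choice II for gaps that start at $t\le T-K$, and Choice I for later gaps. Up to time $T$, the later gaps have the same law in both models. In particular, the data distributions coincide if $K>T$.

Suppose $K\le T$. At lag $k$ of an ongoing gap, the entry is missing with probability $\kappa$ in both models. If it is recorded, the state has law $\mu_{z_k}^s$ or $\mu_{z'}^s$. These laws have entries bounded away from zero, so their Kullback–Leibler divergence is $O(e_k^2)$. For a given starting time, lag $k$ is reached with probability at most $\kappa^{k-1}$. The chain rule and (10) give
$$\mathrm{KL}\lesssim N_K\delta^2/v_K\le c_1^2 .$$

For small $c_1$, Pinsker's inequality bounds the total variation distance by $1/2$. By Le Cam's two-point bound, every estimator has risk at least $\delta/8\gtrsim r_*$ in one of the two models. ∎

### B.6 Proof of Theorem 4.8

Write $\boldsymbol\beta^*=(p,P)$. The hypotheses imply $K\to\infty$. By B.4, $\widehat{\boldsymbol\beta}-\boldsymbol\beta^*=O_p(N_K^{-1/2})$ and $\Lambda=o_p(1)$.

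**Step 1. The estimating equations hold exactly.** Choose $k_0$ with $\|P^{-k_0}\|<\theta^{-k_0}$. Nearby matrices satisfy the same inequality. They also satisfy $\|\Theta^{-k}\|\le M\theta^{-k}$ for $k<k_0$. By submultiplicativity, a ball around $P$ lies in $\mathcal P$.

Near $\boldsymbol\beta^*$, the function $\psi_{it}$ and its first two derivatives are bounded by a constant times
$$\Upsilon_{it}=\eta_{it}(\tau_{it}\wedge K)^2\theta^{-(\tau_{it}\wedge K)}.$$
Since $\kappa<\theta^2$, Assumption 4.2 gives $\sup\mathbb E\Upsilon_{it}^\nu<\infty$ for some $\nu>2$.

Differentiating (5) shows that $\mathcal R'(P)$ differs from the map
$$D\mapsto D+\sum_{j=1}^{K-1}\widehat B\widehat H_jDP^{-j}$$
by an operator of norm at most $M^2(2\Lambda+K\omega^K)=o_p(1)$. By Lemma B.2, the inverse of $\mathcal R'(P)$ is bounded by a constant with probability tending to one. The same holds at $\widehat P$, since the second derivatives are $O_p(1)$.

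The map $\mathcal R$ is then open at the interior minimizer $\widehat P$, which forces $\mathcal R(\widehat P)=0$. Hence $\sum_{i,t}\psi_{it}(\widehat{\boldsymbol\beta})=0$ with probability tending to one.

**Step 2. Linearization.** Let $J_n=N_K^{-1}\sum_{i,t}\mathbb E\nabla\psi_{it}(\boldsymbol\beta^*)$. Independence of subjects and the moment bound give $\widehat J-J_n=o_p(1)$.

The sample Jacobian is block triangular. Up to sign, one diagonal block multiplies rows by the state-action visit frequencies. The other is $\mathcal R'$ followed by multiplication by the state visit frequencies. Coverage and Step 1 show that $J_n^{-1}$ is bounded for large $n$.

Define $\widetilde\psi_{it}$ as $\psi_{it}(\boldsymbol\beta^*)$ with $Y_{it}$ replaced by
$$\widetilde Y_{it}=\mathbf e_{S_{i,t+(\tau_{it}\wedge K)}}^\top P^{1-(\tau_{it}\wedge K)}.$$
The difference $\widetilde\psi_{it}-\psi_{it}(\boldsymbol\beta^*)$ has first absolute moment $O(\omega^K)=o(N_K^{-1/2})$. Its second moment is $O\{(\kappa/\theta^2)^K\}=o(1)$.

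The function $F$ is smooth near $\boldsymbol\beta^*$ because $p$ is positive. With $\ell=J_n^{-\top}\nabla F(\boldsymbol\beta^*)$, Taylor expansion gives
$$\sqrt{N_K}\{\widehat V^\pi(\mathbb G)-V^\pi(\mathbb G)\}=-N_K^{-1/2}\sum_{i,t}\ell^\top\widetilde\psi_{it}+o_p(1).\tag{11}$$

Optional stopping gives $\mathbb E(\widetilde Y_{it}\mid\mathcal F_{i,t+1})=\mathbf e_{S_{i,t+1}}^\top$. So the $\widetilde\psi_{it}$ are martingale differences along successive recorded times. The main term in (11) therefore has variance
$$\sigma_n^2=N_K^{-1}\sum_{i,t}\mathbb E(\ell^\top\widetilde\psi_{it})^2 .$$

**Step 3. The variance is bounded away from zero.** Write the blocks of $\ell$ as vectors $\ell_1(x),\ell_2(s)\in\mathbb R^d$, and put $f_x=\ell_1(x)+\ell_2(s)$. At a recorded time, the conditional mean of $\ell^\top\widetilde\psi_{it}$ given $\mathcal F_{i,t+1}$ is $f_{X_{it}}(S_{i,t+1})$ minus a function of $X_{it}$. Positivity of $p$ and coverage give
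$$\sigma_n\gtrsim\max_x\operatorname{osc}(f_x),$$
where $\operatorname{osc}$ is the maximum minus the minimum.

By Assumption A.2(c) and (1), there is a fixed matrix $\Delta$ with zero row sums such that $F$ has a nonzero derivative in the direction $(\Delta,B\Delta)$. Let $\dot Y_{it}$ be the derivative of $Y_{it}$ in this direction. Averaging over the action shows that the derivative of $F$ equals
$$\ell^\top J_n(\Delta,B\Delta)=N_K^{-1}\sum_{i,t}\mathbb E\big[\eta_{it}\{\dot Y_{it}-\Delta(X_{it},\cdot)\}f_{X_{it}}\big].$$
The row vector in braces sums to zero, and its norm is bounded by a constant times $\Upsilon_{it}$. The right side is thus $O\{\max_x\operatorname{osc}(f_x)\}$. Hence $\liminf\sigma_n>0$.

**Step 4. Normality and studentization.** The Burkholder and Minkowski inequalities give
$$\mathbb E\Big|\sum_t\ell^\top\widetilde\psi_{it}\Big|^\nu\lesssim(T-K+1)^{\nu/2}.$$
The Lyapunov ratio across the $n$ subjects is therefore $O(n^{1-\nu/2})$. So (11), divided by $\sigma_n$, converges to $\mathcal N(0,1)$.

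By the envelope $\Upsilon_{it}$ and Step 2, replacing $\psi_{it}(\widehat{\boldsymbol\beta})$ with $\widetilde\psi_{it}$ changes $\widehat\Omega$ by $o_p(1)$. The within-subject averages of $\widetilde\psi_{it}\widetilde\psi_{it}^\top$ are independent and have bounded moments of order $\nu/2>1$. The weak law of large numbers gives $\widehat\sigma^2-\sigma_n^2=o_p(1)$, and Slutsky's theorem completes the proof. ∎

### B.7 Proof of Theorem 4.9

(a) Multiply (4), with $k=K$, on the right by $P^{1-K}$. This gives
$$\Delta+\sum_{j=1}^{K-1}\bar H_j'\Delta P^{-j}=(H_K'-H_K)P^{1-K}.$$
The right side has norm at most $2\kappa_KM\theta^{1-K}$. Apply Lemma B.2.

(b) Let $K$ be the smallest positive integer with $\kappa^K\le\lambda$. Since $\omega=\kappa^\alpha$,
$$(\kappa\lambda)^\alpha\le\omega^K\le\lambda^\alpha,\qquad\lambda\theta^{-K}\le\lambda^\alpha/\kappa .$$
It follows that
$$\kappa_K\theta^{-K}\le\frac{2\lambda^\alpha}{\kappa},\qquad\rho_K\le\frac{\omega}{1-\omega}+\frac{\lambda^\alpha}{\kappa(1-\theta)}.$$
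For small $\lambda$, the quantity $\rho_K$ is bounded away from one, and the upper bound follows from (a) and (1). For other $\lambda$, it follows from boundedness of the value.

For the lower bound, take the two models of B.5 with this $K$, using Choice I for every gap. In both models, set $G_k=0$ for $k>K$ and continue $H_k$ by (3). A subject who misses $K$ consecutive records then never returns.

The two models have the same $G_k$ for every $k$, so they are equivalent by Lemma B.1. They satisfy $\kappa_j=\kappa^{j\wedge K}\le\kappa^j+\lambda$. Their values differ by at least $c_1\omega^K/2\ge c_1(\kappa\lambda)^\alpha/2$. ∎
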